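\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dom}{\mathrel{\triangleright}}

\title{The Integrality Gap of Multi-cover Inequalities:\\ How Many Covers Are Needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Del Pia, Linderoth and Zhu introduced multi-cover inequalities, which combine several covers of a totally-ordered multiple knapsack set into one cutting-plane. We study how their strength depends on the number $k$ of covers, measured by the worst-case integrality gap for the minimization form of the problem with $n$ items. For every fixed $k$ the gap is $\Theta(n^{1/k})$. For $\log n\le k\le\sqrt n$ it is $\Theta(t\log t)$, where $t=\log n/\log k$. Hence $n^{\Omega(1)}$ covers are necessary and sufficient for a bounded gap. With no limit on $k$ the gap is at most $3$, whereas simple multi-cover inequalities still leave a gap of $\Omega(n^{1/4})$. The lower bounds use a single knapsack constraint and also hold for extended multi-cover inequalities. Finally, we prove that recognizing a multi-cover is coNP-complete, which confirms a conjecture of the same authors.
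\end{abstract}

\section{Introduction}

A \emph{totally-ordered multiple knapsack set (TOMKS)} is a set
\[
K=\{x\in\{0,1\}^n\mid Ax\le b\},
\]
where $A$ and $b$ are non-negative and integral and every row of $A$ is non-increasing. After sorting the items, every single knapsack set has this form. A set $C$ of items that does not fit is a \emph{cover}, and it yields the classical \emph{cover inequality (CI)} $\sum_{i\in C}x_i\le|C|-1$ \cite{balas,hjp,wolsey}.

Del Pia, Linderoth and Zhu \cite{dlz} showed that suitable families of covers, called \emph{multi-covers}, yield stronger \emph{multi-cover inequalities (MCIs)}. Their earlier paper \cite{dlzipco} treats the \emph{simple MCIs}, whose coefficients are as small as the construction permits. The separation problems in \cite{dlz} prescribe the number of covers, and the experiments there use at most two. This raises two questions. How much can be gained from more covers? And how much can be gained from inequalities that are not MCIs at all?

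We answer both questions in the worst case. For maximizing profit over one knapsack in which each item fits, the natural relaxation is already within a factor $2$ of the optimum. A more demanding test is to minimize the profit left behind. With $y:=\one-x$ and $d:=A\one-b$, this is the problem
\begin{equation}\label{eq:min}
z(K,c):=\min\{c^Ty\mid Ay\ge d,\ y\in\{0,1\}^n\},\qquad c\in\R^n_+ .
\end{equation}
Let $z_k(K,c)$ be the value of its linear relaxation after adding every MCI generated by at most $k$ covers. Let $\gamma_k(n)$ be the least $\lambda\ge1$ such that $z(K,c)\le\lambda z_k(K,c)$ for every TOMKS $K$ with $n$ items and every $c\ge0$. We write $k=\infty$ when all MCIs are added. Our main results are
\begin{align*}
\frac{n^{1/k}}{256k}\le\gamma_k(n)&\le 10k\,n^{1/k} &&\text{for all }k\ge1,\\
\gamma_k(n)&=\Theta(t\log t) &&\text{for }\log n\le k\le\sqrt n,\text{ where }t=\frac{\log n}{\log k},\\
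\gamma_\infty(n)&\le3 .
\end{align*}
In particular, two covers leave a gap of $\Theta(\sqrt n)$, and each further cover lowers the exponent. A bounded gap requires polynomially many covers in a single inequality. On the other hand, no family of valid inequalities improves on the bound from all MCIs by more than a factor $3$. The freedom in the coefficients that was added in \cite{dlz} is essential for this, since simple MCIs leave a gap of $\Omega(n^{1/4})$ with any number of covers.

The lower bounds use one knapsack constraint with polynomially bounded weights. They persist under the extension procedure of \cite{dlz}. They also persist under up-lifting, provided that the items common to all covers receive their least admissible coefficients. The upper bounds allow any number of constraints.

Since large multi-covers are needed, one would like to be able to recognize them. In \cite[Section~5]{dlz} this task is conjectured to be NP-hard. We show that it is coNP-complete, and thus NP-hard under Turing reductions.

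We know of no earlier worst-case analysis of MCIs with $k\ge2$. The closest results concern other inequalities for the minimum knapsack problem. Carr, Fleischer, Leung and Phillips \cite{carr} proved that knapsack-cover inequalities give a gap of $2$. Faenza, Malinovi\'c, Mastrolilli and Svensson \cite{fmms} proved that inequalities of any fixed pitch \cite{bz}, as well as Chv\'atal-Gomory closures of any fixed rank, leave a gap of $\Omega(\sqrt n)$. That bound does not carry over to MCIs, as three covers already give $O(n^{1/3})$. Our rounding step combines the thresholding of \cite{carr} with systematic sampling \cite{madow}. Geometric grouping of totally-ordered items is also a known device; see, e.g., \cite{ekrs}.

Section~\ref{sec:prelim} restates MCIs in the variables $y$. The lower bounds are in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:rec} treats the recognition problem. The two proofs for $k\ge\log n$ are given in the appendices.

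\paragraph{Notation.}
We write $[n]:=\{1,\dots,n\}$, $\chi^S$ for the incidence vector of $S$, and $w(S):=\sum_{i\in S}w_i$. An \emph{initial} (\emph{final}) \emph{segment} of a set consists of some number of its smallest (largest) elements. Logarithms have base $2$, and $n\ge2$ throughout.

\section{Multi-covers in Complemented Form}\label{sec:prelim}

In this section we recall the definitions of \cite{dlz} and translate them to problem \eqref{eq:min}.

A set $S\subseteq[n]$ \emph{dominates} $T\subseteq[n]$, written $S\dom T$, if there is an injection $f:T\to S$ with $f(i)\le i$ for all $i\in T$. Matching the elements in increasing order shows that this is equivalent to
\begin{equation}\label{eq:prefix}
|S\cap[i]|\ge|T\cap[i]|\qquad\text{for all }i\in[n].
\end{equation}
Two sets are \emph{comparable} if one dominates the other. By \eqref{eq:prefix}, taking complements within a common superset reverses dominance.

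We call $Y\subseteq[n]$ \emph{deficient} if $A\chi^Y\not\ge d$, that is, if $[n]\setminus Y$ is a cover. The rows of $A$ are non-increasing, so every set dominated by a deficient set is deficient.

Let $C_1,\dots,C_k$ be covers with union $C$ and intersection $C_0$, and put $U:=C\setminus C_0$. They form a multi-cover in the sense of \cite{dlz} if every subset of $U$ is comparable with some $C_h\setminus C_0$. We encode the family by $Z:=[n]\setminus C$ and $\W:=\{C\setminus C_h\mid h\in[k]\}$. This gives the following equivalent definition, in which $|\W|$ is the number of covers.

\begin{definition}[Multi-cover]
Let $Z\subseteq[n]$ and let $\W$ be a non-empty family of subsets of $[n]\setminus Z$. Put $U:=\bigcup_{W\in\W}W$ and $C_0:=[n]\setminus(Z\cup U)$. The pair $(Z,\W)$ is a \emph{multi-cover} if
\begin{itemize}
\item[(M1)] no item belongs to all members of $\W$;
\item[(M2)] $Z\cup W$ is deficient for every $W\in\W$;
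\item[(M3)] every subset of $U$ is comparable with a member of $\W$.
\end{itemize}
\end{definition}

Algorithm~1 of \cite{dlz} returns an inequality $\alpha^Tx\le\max_h\alpha(C_h)-1$, which is valid for $K$ by \cite[Theorem~1]{dlz}. In the variables $y$, its possible outputs are the following.

\begin{definition}[MCI]
Let $(Z,\W)$ be a multi-cover. Let $\alpha\in\Z^n$ be zero on $Z$ and positive elsewhere, with $\alpha_{\max U}=1$ if $U\neq\emptyset$. Suppose that
\begin{itemize}
\item[(A1)] $\alpha_i>\alpha_e$ whenever $W\in\W$, $e\in W$, $i\in U\setminus W$ and $i<e$;
\item[(A2)] for each $j\in C_0$ there is $W\in\W$ such that $\alpha_j\ge\alpha_e$ for all $e\in W\cap[j]$, and $\alpha_j\ge\alpha(W\setminus[j])+1$.
\end{itemize}
Then $\alpha^Ty\ge\rho$, where $\rho:=\min_{W\in\W}\alpha(W)+1$, is an \emph{MCI}. It is \emph{simple} if every coefficient has the least value that these rules allow.
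\end{definition}

The simple MCI with $\W=\{\emptyset\}$ is the CI $y(C)\ge1$.

\begin{example}
Consider the constraint $6y_1+y_2+\dots+y_7\ge3$ and the multi-cover with $Z=\emptyset$ and $\W=\{\{2\},\{3,4\}\}$. Rule (A1) allows $\alpha_3=\alpha_4=1$ and $\alpha_2=2$. Rule (A2), with $W=\{3,4\}$, allows $\alpha_1=3$ and $\alpha_5=\alpha_6=\alpha_7=1$. The simple MCI is $3y_1+y_2+\dots+y_7\ge3$. \hfill$\diamond$
\end{example}

\section{Lower Bounds}\label{sec:lower}

All our lower bounds come from one family of instances.

\begin{definition}[Block instance]
Let $N_1<\dots<N_L$ be positive integers, each dividing the next, and let $n\ge1+3\sum_\ell N_\ell$. Item $1$ has weight $a_1=n$. It is followed by consecutive blocks $B_1,\dots,B_L$, where $B_\ell$ has $3N_\ell$ items of weight $1/N_\ell$. Any remaining items have weight $0$. The \emph{block instance} has the single constraint $a^Ty\ge1$ and the costs $c_i=\min\{a_i,1\}$.
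\end{definition}

Multiplying the constraint by $N_L$ makes the weights integers of size at most $n^2$. A set $Y$ is deficient exactly when $a(Y)<1$, and $z(K,c)=1$. For $1/n\le\delta\le1$, the point $\delta\one$ satisfies the constraint and costs $(3L+1)\delta\le4L\delta$. We record the consequence.

\begin{observation}\label{obs:point}
Let $1/n\le\delta\le1$. A family of inequalities satisfied by $\delta\one$ leaves a gap of at least $1/(4L\delta)$ on the block instance.
\end{observation}

An MCI cuts off $\delta\one$ only if $\alpha([n])<\rho/\delta$. The next lemma shows that small coefficients on a block force $\W$ to have a member adapted to that block. We write $B_{\le\ell}:=B_1\cup\dots\cup B_\ell$.

\begin{lemma}\label{lem:anchor}
Let $\alpha^Ty\ge\rho$ be an MCI of a multi-cover $(Z,\W)$ of the block instance. Suppose that $\alpha(B_\ell)<N_\ell\theta$ for some $\ell\in[L]$ and $\theta>0$. Then $\theta\ge1$, and:
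\begin{itemize}
\item[(i)] some $W\in\W$ has a partition $W=W'\cup W''$ such that $|W'|\le N_\ell$, $\alpha_e\le\theta$ for all $e\in W'$, and $\alpha(W'')+1\le\theta$;
\item[(ii)] at least $\min\{N_\ell,\rho/\theta-1\}$ items of $U\cap B_{\le\ell}$ have coefficient at most $\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $Z$ is deficient, $|Z\cap B_\ell|<N_\ell$. Also, fewer than $N_\ell$ items of $B_\ell$ have coefficient above $\theta$. Hence $D:=\{i\in B_\ell\setminus Z\mid\alpha_i\le\theta\}$ has more than $N_\ell$ elements. In particular $\theta\ge1$.

First, suppose that $D$ contains an item $j\in C_0$. Take $W$ as in (A2), and put $W':=W\cap[j]$ and $W'':=W\setminus[j]$. As $W$ is deficient, $W'\subseteq B_{\le\ell}$ and $|W'|<N_\ell$. Together with (A2) this proves (i). Moreover $\rho\le\alpha(W)+1\le\theta|W'|+\theta$, so the items of $W'$ prove (ii).

Next, suppose that $D\subseteq U$. Then (ii) is immediate. Let $Y$ consist of the last $N_\ell$ items of $D$. It is not deficient, so no member of $\W$ dominates it. By (M3), $Y\dom W$ for some $W\in\W$. Thus $|W|\le N_\ell$, and every $e\in W$ satisfies $e\ge\min Y>\min D$. By (A1), $\alpha_e<\alpha_{\min D}\le\theta$. So (i) holds with $W''=\emptyset$.
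\end{proof}

\subsection{The number of covers}

With $k$ blocks of very different sizes, Lemma~\ref{lem:anchor} produces $k$ distinct members of $\W$. To obtain the exact exponent, we show that (M3) requires one more.

\begin{theorem}\label{thm:lowfew}
For every integer $k\ge1$ we have $\gamma_k(n)\ge n^{1/k}/(256k)$.
\end{theorem}

\begin{proof}
Let $q:=\lfloor(n/4)^{1/k}\rfloor$. If $q<8$, then $n^{1/k}<32$ and there is nothing to prove. So assume $q\ge8$, which gives $q\ge n^{1/k}/8$. Take the block instance with $L=k$ and $N_\ell=q^\ell$. It needs at most $4q^k\le n$ items. Let $\delta:=8/q$. By Observation~\ref{obs:point}, it suffices to show that $\delta\one$ satisfies every MCI with $|\W|\le k$.

Suppose that such an MCI is violated, so that $\alpha([n])<\rho q/8$. Put $\theta_\ell:=\rho/(8q^{\ell-1})$. For each $\ell\in[k]$, Lemma~\ref{lem:anchor}(i) with $\theta=\theta_\ell$ gives a member $W_\ell=W'_\ell\cup W''_\ell$ of $\W$. All coefficients on $W_\ell$ are at most $\theta_\ell$. Since $\alpha(W'_\ell)\ge\rho-\theta_\ell\ge7\rho/8$ and $|W'_\ell|\le q^\ell$, the largest of them is at least $7\theta_{\ell+1}$. Hence the sets $W_\ell$ are non-empty and distinct, and $\W=\{W_1,\dots,W_k\}$. By (M1), $k\ge2$. We will construct a subset of $U$ that is comparable with no $W_\ell$.

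Call $i\in U$ \emph{big} if $\alpha_i>\theta_2$. A big item lies in $W_1$ and in no other member of $\W$. The set $X$ of items of $W_1$ that are not big satisfies
\begin{equation}\label{eq:small}
\alpha(X)+1\le q\theta_2+\alpha(W_1'')+1\le q\theta_2+\theta_1=\rho/4 .
\end{equation}
So the coefficients of the big items sum to at least $3\rho/4$. Each is at most $\theta_1=\rho/8$, so there are at least six big items. Let $v$ be the last one. By (A1), an item of $U\setminus W_1$ before $v$ would be big, which is impossible. Therefore $U\cap[v]\subseteq W_1$.

For $\ell\ge2$ we have $W_\ell\cap W_1\subseteq X$, and \eqref{eq:small} gives
\begin{equation}\label{eq:private}
\alpha(W_\ell\setminus W_1)\ge\frac{3\rho}4,\qquad |W_\ell\setminus W_1|\ge\frac{3\rho}{4\theta_2}=6q .
\end{equation}
Let $i_1<i_2$ be the two smallest items of $U\setminus W_1$. Both come after $v$. Define
\[
T:=(U\cap[i_2])\setminus\{v\}.
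\]
Then $|T\cap[v]|<|W_1\cap[v]|$ and $|T\cap[i_2]|>|W_1\cap[i_2]|$. By \eqref{eq:prefix}, $T$ and $W_1$ are not comparable.

Now fix $\ell\ge2$ and put $m:=|W_\ell\setminus W_1|$. The set $W_\ell$ has no big item, so $|W_\ell\cap[v]|<|T\cap[v]|$, and $W_\ell$ does not dominate $T$. By \eqref{eq:private}, the coefficients of the items of $W_\ell\setminus W_1$ after $i_2$ sum to at least $3\rho/4-2\theta_2\ge\rho/2$. So one of these items has coefficient at least $\rho/(2m)$. By (A1), every item of $T\setminus W_\ell$ has coefficient above $\rho/(2m)$. As $\alpha(W_1'')<\rho/8$, at most $m/4$ such items lie in $W_1''$. Since $T\subseteq W_1'\cup W_1''\cup\{i_1,i_2\}$ and $m\ge6q$, we obtain
\[
|T\setminus W_\ell|\le q+m/4+2<m-2\le|W_\ell\setminus T| .
\]
Thus $|T|<|W_\ell|$, and $T$ does not dominate $W_\ell$. This contradicts (M3).
\end{proof}

On the instance in this proof, the natural relaxation has value $1/n$, the integer optimum is $1$, and $z_k(K,c)\le32k/q$. So MCIs from at most $k$ covers close only an $O(kn^{-1/k})$ fraction of the additive gap. That fraction is the same for the maximization problem in the variables $x$.

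Theorem~\ref{thm:lowfew} says nothing once $k$ reaches $\log n$. In that range we use blocks whose sizes double, and we test (M3) against a random set.

\begin{theorem}\label{thm:lowmany}
Let $n\ge64$, $\log n\le k\le\sqrt n$ and $t:=\log n/\log k$. Then $\gamma_k(n)=\Omega(t\log t)$, with an absolute implied constant.
\end{theorem}

The proof is given in Appendix~\ref{app:low}.

\subsection{Simple, extended and lifted MCIs}

For simple MCIs, no number of covers gives a bounded gap.

\begin{theorem}\label{thm:simple}
There are single knapsack instances of \eqref{eq:min} with $n$ items on which the linear relaxation with all simple MCIs has gap $\Omega(n^{1/4})$.
\end{theorem}

\begin{proof}
Let $q:=\lfloor(n/4)^{1/4}\rfloor$, and assume $q\ge2$. Take the block instance with $L=2$, $N_1=q$ and $N_2=q^4$, and let $\delta:=2/q$. Suppose that $\delta\one$ violates a simple MCI, so that $\alpha([n])<\rho q/2$.

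Lemma~\ref{lem:anchor}(i) with $\ell=1$ and $\theta=\rho/2$ gives $\alpha(W')\ge\rho/2$ and $|W'|\le q$. So some item of $U$ has coefficient $\mu\ge\rho/(2q)$. In a simple MCI, each coefficient on $U$ is either $1$ or one more than another coefficient on $U$. Hence all of $1,\dots,\mu$ occur, and
\[
\rho q/2>\alpha(U)\ge\mu^2/2\ge\rho^2/(8q^2).
\]
This gives $\rho<4q^3$. However, $|B_2\setminus Z|>2q^4$, so $\rho q/2>\alpha(B_2)>2q^4$ and $\rho>4q^3$. This contradiction and Observation~\ref{obs:point} give a gap of at least $q/16$.
\end{proof}

Two ways of strengthening an MCI $\alpha^Tx\le\beta$ are considered in \cite{dlz}. \emph{Extension} adds terms only for items $i\in Z$ that satisfy $i<\min C_h$ for some $h$. \emph{Up-lifting} adds non-negative multiples of the variables $x_i$, $i\in Z$, to the left-hand side while preserving validity.

\begin{proposition}\label{prop:lift}
The bounds of Theorems~\ref{thm:lowfew}, \ref{thm:lowmany} and \ref{thm:simple} still hold if we add the extensions of all the MCIs concerned, and all up-liftings of those whose coefficients on $C_0$ are the least allowed by (A2).
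\end{proposition}

\begin{proof}
In a block instance every cover contains item $1$, so extension changes nothing. Also $1\in C_0$, and for $j=1$ rule (A2) reads $\alpha_1\ge\rho$. If $\alpha_1=\rho$, then the point $x=\chi^{[n]\setminus\{1\}}\in K$ satisfies the MCI with equality. It has $x_i=1$ for all $i\in Z$, so every lifting coefficient is zero.
\end{proof}

An MCI with larger coefficients on $C_0$ is implied by the bound constraints and the MCI with the least ones. We make no claim about liftings of these redundant MCIs.

\section{Upper Bounds}\label{sec:upper}

In this section $K$ is an arbitrary TOMKS. We need two auxiliary results. The first one reduces rounding to a question about a single set.

\begin{lemma}\label{lem:round}
Let $y\in[0,1]^n$ and $\lambda\ge1$. Put $Z:=\{i\mid\lambda y_i\ge1\}$ and $R:=[n]\setminus Z$. There is a set $S\subseteq R$ such that:
\begin{itemize}
\item[(i)] $\lambda\sum_{i\in R}w_iy_i\le\|w\|_\infty+w(S)$ for every non-increasing $w:R\to\R_+$;
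\item[(ii)] if $Z\cup S$ is not deficient, then $z(K,c)\le\lambda c^Ty$ for all $c\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Give each $i\in R$ the interval $\big(\lambda y(R\cap[i-1]),\,\lambda y(R\cap[i])\big]$, of length $\lambda y_i<1$. For $\theta\in(0,1]$, let $S_\theta$ be the set of items whose interval meets $\theta+\Z$. Put $S:=S_1=\{s_1<s_2<\dots\}$, so that the integer $j$ lies in the interval of $s_j$.

The left-hand side of (i) is the integral of the step function that equals $w_i$ on the interval of $i$. This function is at most $\|w\|_\infty$ on $(0,1]$, and at most $w_{s_j}$ on $(j,j+1]$. This proves (i).

The points $\theta+j-1\le j$ lie in distinct intervals, so $S_\theta\dom S$. If $Z\cup S$ is not deficient, then no $Z\cup S_\theta$ is deficient. For uniformly random $\theta$, the expected cost of this set is $c(Z)+\lambda\sum_{i\in R}c_iy_i\le\lambda c^Ty$. This proves (ii).
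\end{proof}

The second one lets us use real coefficients with ties.

\begin{lemma}\label{lem:limit}
Let $(Z,\W)$ be a multi-cover with $U\ne\emptyset$, and put $u:=\max U$ and $R:=[n]\setminus Z$. Let $w:R\to\R_+$ be non-increasing on $U$. Suppose that for each $j\in R\setminus U$ there is $W\in\W$ with
\begin{equation}\label{eq:cert}
w_j\ge w_e\ \text{ for all }e\in W\cap[j],\qquad w_j\ge w\big(W\setminus([j]\cup\{u\})\big).
\end{equation}
Then every $y\ge0$ that satisfies the MCIs of $(Z,\W)$ also satisfies
\[
\sum_{i\in R}w_iy_i\ge\min_{W\in\W}w(W\setminus\{u\}).
\]
\end{lemma}

\begin{proof}
For a positive integer $M$, put $\alpha_u:=1$, $\alpha_i:=\lceil Mw_i\rceil+n+1-i$ for $i\in U\setminus\{u\}$, and $\alpha_j:=\lceil Mw_j\rceil+(n+1)^2$ for $j\in R\setminus U$. The coefficients decrease strictly on $U$, so (A1) holds. Since $\alpha_i\le Mw_i+n+1$ on $U$ and $\alpha_u=1$, condition \eqref{eq:cert} gives (A2). Divide this MCI by $M$, let $M\to\infty$, and add $w_uy_u\ge0$.
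\end{proof}

All our upper bounds are proved in the following setting. Let $y\in[0,1]^n$ satisfy all MCIs from at most $k$ covers, let $\lambda\ge1$, and take $Z,R,S$ from Lemma~\ref{lem:round}. We \emph{assume that $Z\cup S$ is deficient}, and we derive an upper bound on $\lambda$. By Lemma~\ref{lem:round}(ii), applied to all larger $\lambda$, the same number bounds $\gamma_k(n)$.

Under this assumption $R$ is a cover. Take a constraint violated by $\chi^{Z\cup S}$, subtract the contribution of $Z$, and scale the right-hand side to $1$. We obtain a non-increasing vector $a\ge0$ such that
\begin{equation}\label{eq:row}
a(S)<1,\qquad\text{and $Z\cup W$ is deficient for all $W\subseteq R$ with $a(W)<1$.}
\end{equation}
For an initial segment $H$ of $R$, Lemma~\ref{lem:round}(i) with $w=\chi^H$ gives
\begin{equation}\label{eq:ci}
\lambda y(H)\le1+|S\cap H| .
\end{equation}
If $H$ is a cover, then its CI and \eqref{eq:ci} give $\lambda\le1+|S\cap H|$.

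\begin{theorem}\label{thm:upfew}
For every integer $k\ge1$ we have $\gamma_k(n)\le10k\,n^{1/k}$.
\end{theorem}

\begin{proof}
Let $q:=\lceil n^{1/k}\rceil\ge2$. It suffices to show that $\lambda\le4kq+2$. Let $p\in\{0,\dots,k-1\}$ be largest with $\sum_{\ell=1}^p2q^\ell\le|S|$. From the front of $S$, cut consecutive segments $E_1,\dots,E_p$ with $|E_\ell|=2q^\ell$. At most $2q^{p+1}$ items of $S$ remain; for $p=k-1$ this follows from $n\le q^k$. If $p=0$, then \eqref{eq:ci} with $H=R$ gives $\lambda\le1+2q$. So let $p\ge1$.

For $\ell\in[p]$, let $W_\ell$ be the second half of $E_\ell$. Let $W_0$ be the union of the first halves. These $p+1\le k$ sets are disjoint subsets of $S$, so (M1) and (M2) hold, and $U=E_1\cup\dots\cup E_p$. If $T\subseteq U$ contains at least half of some $E_\ell$, then $T\dom W_\ell$. Otherwise $W_0\dom T$. So (M3) holds as well.

For $i\in R$, let $h(i)$ be the number of segments that lie entirely before $i$, and put $\bar w_i:=q^{-h(i)}$. Define $w:=q^{-\ell}$ on $E_\ell$ and $w:=\bar w$ on $R\setminus U$. Condition \eqref{eq:cert} holds with $W=W_{h(j)}$ if $h(j)\ge1$, and with $W=W_1$ otherwise. Every member of the family has $w$-weight at least $1$, and $w_u\le1/2$. Moreover $w\le\bar w$, and $\bar w$ is non-increasing on $R$. Lemmas~\ref{lem:limit} and~\ref{lem:round}(i) therefore give
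\[
\lambda/2\le\lambda\sum_{i\in R}\bar w_iy_i\le1+\bar w(S)\le1+2q(p+1)\le1+2kq. \qedhere
\]
\end{proof}

Next, we remove the limit on the number of covers.

\begin{theorem}\label{thm:three}
We have $\gamma_\infty(n)\le3$.
\end{theorem}

\begin{proof}
Suppose that $\lambda>3$. By \eqref{eq:ci} with $H=R$, the set $S$ has at least two items. Let $s_1<s_2$ be the first two. Put
\[
H:=R\cap[s_2-1],\qquad U:=R\setminus H,\qquad u:=\max U,\qquad S':=S\setminus\{s_1\},\qquad\sigma:=a(S').
\]
By \eqref{eq:ci}, $\lambda y(H\cup\{u\})<3$, so $H\cup\{u\}$ is not a cover. From this and \eqref{eq:row} we get
\begin{equation}\label{eq:steps}
a(U\setminus\{u\})\ge1,\qquad a_i\le a_{s_1}<1-\sigma\quad\text{for all }i\in U .
\end{equation}
In particular $\sigma\ge a_{s_2}>0$. Define
\[
\W:=\{W\subseteq U\mid a(W)<1,\ a(W\setminus\{u\})\ge\sigma\}.
\]
Removing or adding one item at a time, we deduce two facts from \eqref{eq:steps}. A subset of $U\setminus\{u\}$ of weight at least $\sigma$ contains a member of $\W$. A subset of $U\setminus\{u\}$ of weight less than $1$ is contained in a member of $\W$ that avoids $u$.

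We check that $(Z,\W)$ is a multi-cover whose members have union $U$. Condition (M2) follows from \eqref{eq:row}. For $i\in U$, the set $U\setminus\{i,u\}$ contains a member, which gives (M1). Every $i\ne u$ lies in a member by the second fact. If $u\notin S'$, then $u$ lies in the member $S'\cup\{u\}$. If $u\in S'$, then $u$ lies in $S'\cup\{i\}$ for any $i\in U\setminus S'$. Such an $i$ exists by \eqref{eq:steps}, and this set is a member because $a_u\le a_i<1-\sigma$.

For (M3), let $T\subseteq U$. If $a(T\setminus\{u\})\ge\sigma$, then $T$ contains a member. Otherwise $T\setminus\{u\}$ is properly contained in a member that avoids $u$, and this member dominates $T$.

Let $\tau:=\min_{W\in\W}a(W\setminus\{u\})\ge\sigma$. Define $w:=\tau$ on $H$ and $w:=a$ on $U$. Then $w$ is non-increasing on $R$, and \eqref{eq:cert} holds with a member attaining $\tau$. Lemmas~\ref{lem:limit} and~\ref{lem:round}(i) give $\lambda\tau\le\tau+w(S)=2\tau+\sigma\le3\tau$, a contradiction.
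\end{proof}

The family in this proof may be exponentially large. Rounding the weights leads to much smaller families, and to a bound that matches Theorem~\ref{thm:lowmany}.

\begin{theorem}\label{thm:upmany}
Let $n\ge64$, $\log n\le k\le\sqrt n$ and $t:=\log n/\log k$. Then $\gamma_k(n)=O(t\log t)$, with an absolute implied constant.
\end{theorem}

The proof is given in Appendix~\ref{app:up}. Since $\gamma_k(n)$ is non-increasing in $k$, our bounds combine as follows.

\begin{corollary}
For every fixed $k$ we have $\gamma_k(n)=\Theta(n^{1/k})$. For a function $k(n)$, the gap $\gamma_{k(n)}(n)$ is bounded if and only if there is $\varepsilon>0$ such that $k(n)\ge n^\varepsilon$ for all large $n$.
\end{corollary}

\section{Recognition Problem}\label{sec:rec}

In the \emph{recognition problem} we are given a TOMKS and a list of covers, and we must decide whether they form a multi-cover. We reduce from \textsc{Set Splitting}, which is NP-complete \cite{lovasz,gj}. It asks, for a family $\mathcal E$ of subsets of $[m]$, whether some $X\subseteq[m]$ \emph{splits} every $E\in\mathcal E$, meaning that $E\cap X$ and $E\setminus X$ are both non-empty.

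\begin{theorem}
The recognition problem is coNP-complete, even for the single knapsack constraint $\sum_{i=1}^nx_i\le1$.
\end{theorem}

\begin{proof}
A set that violates (M3) can be verified in polynomial time by \eqref{eq:prefix}, so the problem is in coNP.

Consider an instance of \textsc{Set Splitting}. We may assume that $m\ge4$ and that two elements of $[m]$ lie in no member of $\mathcal E$. Let $n:=2m$. For $X\subseteq[m]$ and $j\in[m]$, define
\begin{gather*}
T_X:=\{2i-1\mid i\in X\}\cup\{2i\mid i\in[m]\setminus X\},\\
P_j:=\{j,\dots,2j\},\qquad Q_j:=[j-1]\cup\{2j+1,\dots,2m\}.
\end{gather*}
Let $\mathcal C$ consist of all $P_j$, all $Q_j$, and the sets $T_E$ and $T_{[m]\setminus E}$ for $E\in\mathcal E$. Each of these sets has at least two items, and so is a cover. Since $P_1$ and $Q_1$ partition $[n]$, the family $\mathcal C$ is a multi-cover exactly when every $T\subseteq[n]$ is comparable with one of its members.

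First, suppose that $T$ is not of the form $T_X$. Then $|T\cap[2j]|\ne j$ for some $j$. If this number exceeds $j$, then $T\dom P_j$. Otherwise $Q_j\dom T$.

Next, we show that $T_X$ is comparable with no $P_j$ or $Q_j$. Counting items in $[2j]$ excludes $T_X\dom P_j$ and $Q_j\dom T_X$. We have $|P_j|=j+1$, $|Q_j|=2m-j-1$ and $|T_X|=m$. So each of $P_j\dom T_X$ and $T_X\dom Q_j$ requires $j\ge m-1\ge3$. But then $P_j$, $T_X$ and $Q_j$ have $0$, $1$ and $2$ items in $[2]$, respectively, which excludes both relations.

Lastly, by \eqref{eq:prefix}, $T_X\dom T_{X'}$ if and only if $X\supseteq X'$. So $\mathcal C$ fails to be a multi-cover exactly when some $X$ is incomparable under inclusion with both $E$ and $[m]\setminus E$, for all $E\in\mathcal E$. Such an $X$ splits every $E$. Conversely, if $X$ splits every $E$, we may choose it to contain exactly one of the two unused elements. It is then incomparable with every $E$ and every $[m]\setminus E$.
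\end{proof}

\section{Conclusion}

We determined the order of the worst-case gap of MCIs for problem \eqref{eq:min} when the number of covers is fixed, and when it is at least $\log n$. Taken together, MCIs give a constant-factor relaxation for every TOMKS. Without lifting, such a guarantee needs both polynomially many covers and non-simple coefficients.

Some questions remain. For growing $k<\log n$, Theorems~\ref{thm:lowfew} and~\ref{thm:upfew} differ by a factor $O(k^2)$. We do not know whether the constant $3$ or the exponent $1/4$ is best possible. The covers in our reduction are not all minimal, so the complexity of recognition for families of minimal covers is also left open.

\appendix

\section{Proof of Theorem~\ref{thm:lowmany}}\label{app:low}

We first bound the number of covers in a violated MCI.

\begin{proposition}\label{prop:count}
Let $g$ and $L$ be positive integers with $\log(128g)\le g^{1/4}$ and $L>64g$. Consider the block instance with $N_\ell=4gL2^\ell$, and let $\delta:=1/(gL)$. Every MCI violated by $\delta\one$ has $|\W|\ge\frac12\,g^{L/(512g)}$.
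\end{proposition}

\begin{proof}
A violated MCI has $\alpha([n])<\rho gL$. Call $\ell\in[L]$ \emph{good} if $\alpha(B_\ell)<2g\rho$. More than $L/2$ indices are good. Put
\[
m_\ell:=L2^\ell,\qquad r_\ell:=32g2^\ell=\frac{8N_\ell}{L},\qquad\theta_\ell:=\frac{2g\rho}{N_\ell}=\frac{\rho}{2m_\ell},
\]
and note that $r_\ell<m_\ell/2$.

For good $\ell$, let $E_\ell$ consist of the first $m_\ell$ items of $U$ with coefficient at most $\theta_\ell$. By Lemma~\ref{lem:anchor}, these items exist and lie in $B_{\le\ell}$. That lemma also gives $\theta_\ell\ge1$, so $\rho>1$ and $\emptyset\notin\W$. Let $F_\ell$ consist of the last $r_\ell$ items of $E_\ell$.

If $\ell<\ell'$ are good, then $E_{\ell'}\setminus F_{\ell'}$ has more than $m_\ell$ items, all with coefficient at most $\theta_\ell$. Hence $F_\ell$ lies entirely before $F_{\ell'}$.

Let $J$ contain each good index independently with probability $p:=g^{-1/2}$, and let $T:=\bigcup_{\ell\in J}F_\ell$. Fix $W\in\W$. We show that each of the events $W\dom T$ and $T\dom W$ has probability at most $g^{-L/(512g)}$. The proposition then follows from (M3) and the union bound.

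\smallskip
\emph{The event $W\dom T$.} It implies that $|W\cap B_{\le\ell}|\ge r_\ell$ for all $\ell\in J$. Since the numbers $N_\ell$ double and $W$ is deficient,
\[
\sum_{\ell=1}^L\frac{|W\cap B_{\le\ell}|}{N_\ell}\le2a(W)<2 .
\]
So fewer than $L/4$ indices satisfy $|W\cap B_{\le\ell}|\ge r_\ell$. Hence $J$ must avoid a fixed set of at least $L/4$ good indices. This has probability at most $e^{-pL/4}\le g^{-L/(512g)}$.

\smallskip
\emph{The event $T\dom W$.} We may assume that it occurs for some $J$, so that the union of all $F_\ell$ dominates $W$. For good $\ell$, let $W^\ell$ be the set of $e\in W$ for which $\ell$ is the largest good index with $\min F_\ell\le e$. These sets partition $W$ and do not depend on $J$.

At most $\sum_{j<\ell}r_j<r_\ell$ items of $W$ come before $F_\ell$, whereas $|E_\ell\setminus F_\ell|>r_\ell$. So some item of $E_\ell\setminus F_\ell$ is not in $W$, and (A1) gives $\alpha_e+1\le\theta_\ell$ for all $e\in W^\ell$. Put $\zeta_\ell:=|W^\ell|/r_\ell$. As $W\neq\emptyset$,
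\[
\rho\le\alpha(W)+1\le\sum_{\ell\text{ good}}|W^\ell|\,\theta_\ell=\frac{16g\rho}{L}\sum_{\ell\text{ good}}\zeta_\ell .
\]
Let $\Lambda$ be the set of good $\ell$ with $\zeta_\ell\ge1/(32g)$. It follows that $\sum_{\ell\in\Lambda}\zeta_\ell\ge L/(32g)$. For $\ell\in\Lambda$, define the interval
\[
I_\ell:=\{j\in[\ell]\mid\zeta_\ell\le2^{j-\ell+1}\},
\]
which has at most $\log(128g)$ elements.

If $T\dom W$, then $J$ meets every $I_\ell$. Indeed, \eqref{eq:prefix} gives $0<|W^\ell|\le\sum_{j\in J\cap[\ell]}r_j$. So $j^*:=\max(J\cap[\ell])$ exists and $|W^\ell|\le2r_{j^*}$, which means that $j^*\in I_\ell$. In particular, the intervals are non-empty.

Repeatedly select a remaining interval with the least right endpoint, and discard all intervals that contain this endpoint. The selected intervals are pairwise disjoint. For each $j$,
\[
\sum_{\ell\in\Lambda:\ j\in I_\ell}\zeta_\ell\le\sum_{\ell\ge j}2^{j-\ell+1}=4 ,
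\]
so at least $L/(128g)$ intervals are selected. The set $J$ meets them independently, each with probability at most $p\log(128g)\le g^{-1/4}$. Hence $T\dom W$ has probability at most $g^{-L/(512g)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowmany}]
Since $\gamma_k(n)\ge1$, we may assume that $t$, and hence $n$, exceeds a large absolute constant. Put $L:=\lfloor\frac12\log n\rfloor$ and $g:=\lfloor2^{-13}t\log t\rfloor$. Then $L\ge\frac13\log n$, $g\ge\sqrt t$ and $\log(128g)\le g^{1/4}$. From $k\ge\log n$ we get $t\log t\le\log n$, so $L>64g$.

The instance of Proposition~\ref{prop:count} needs at most $24gL2^L\le L^22^L\le4^L\le n$ items. Moreover,
\[
\frac{L\log g}{512g}\ge\frac{\frac13\log n\cdot\frac12\log t}{2^{-4}\,t\log t}=\frac83\log k>\log(2k).
\]
So $\delta\one$ satisfies all MCIs from at most $k$ covers, and Observation~\ref{obs:point} gives $\gamma_k(n)\ge g/4$.
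\end{proof}

\section{Proof of Theorem~\ref{thm:upmany}}\label{app:up}

The theorem follows from a construction with explicit parameters.

\begin{proposition}\label{prop:net}
Let $n\ge64$. Let $L$ and $G$ be powers of two with $\log n\le L<2\log n$ and $8\le G\le4\log n$. If $k\ge G^{8L/G}$, then $\gamma_k(n)\le14G$.
\end{proposition}

\begin{proof}
We work in the setting of Section~\ref{sec:upper}, with $a$ as in \eqref{eq:row}. Put $\eta:=1/G$, $\nu:=1/(4L)$ and $\kappa:=\eta/\nu=4L/G$. Then $\kappa$ is an integer with $1\le\kappa\le L/2$, and $\eta/2\ge1/n$.

Let $H:=\{i\in R\mid a_i>\eta/2\}$, and put $w:=2\eta$ on $H$. For $i\in R\setminus H$, let $w_i$ be the least number $2^j$, $j\in\Z$, that is at least $\max\{a_i,1/n\}$. Then $w$ is non-increasing on $R$, and $w\le\eta/2$ on $R\setminus H$. Also $w_i\le4a_i+2/n$ for all $i\in R$, so $w(S)\le6$.

The values of $w$ divide $R\setminus H$ into at most $L$ consecutive classes $V_\ell$. Let $\omega_\ell$ be the value on $V_\ell$. In the rest of the proof, weight means $w$-weight. Let $U_\ell$ be the longest initial segment of $V_\ell$ of weight at most $4\eta$, and let $U:=\bigcup_\ell U_\ell$. For each $\ell$ we have $U_\ell=V_\ell$ or $w(U_\ell)=4\eta$.

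If $w(U)<4\eta$, then $U=R\setminus H$ and $a(U)<1$. So $H$ is a cover, and \eqref{eq:ci} gives $\lambda\le1+|S\cap H|\le1+2G$. We may therefore assume that $w(U)\ge4\eta$. Choose disjoint sets $X,X'\subseteq U$ with weights in $[\eta,2\eta)$. Let $\W$ consist of the following sets:
\begin{itemize}
\item[(a)] $X$, $X'$, and for each $\ell$ the set $U_\ell$ if $w(U_\ell)=4\eta$, or the set $X\cup U_\ell$ otherwise;
\item[(b)] every union of final segments of the sets $U_\ell$ whose weights are multiples of $\nu$ and sum to a number in $[\eta,2\eta)$;
\item[(c)] for every non-negative integer vector $(p_\ell)$ with $\sum_\ell p_\ell<\kappa$, the union of $X$ and, for each $\ell$, the longest initial segment of $U_\ell$ of weight at most $(p_\ell+1)\nu$.
\end{itemize}

First, we check that $(Z,\W)$ is a multi-cover. By (a), the members have union $U$, and (M1) holds. Every member has weight at least $\eta$ and at most $\max\{6\eta,3\eta+1/4\}<1$. Since $a\le w$ on $U$, condition (M2) follows from \eqref{eq:row}.

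For (M3), let $T\subseteq U$ and $p_\ell:=\lfloor w(T\cap U_\ell)/\nu\rfloor$. If $\sum_\ell p_\ell<\kappa$, then the corresponding set of type (c) dominates $T$. Suppose instead that $\sum_\ell p_\ell\ge\kappa$. Since $\nu$ and $\omega_\ell$ are integer powers of two, $p_\ell\nu$ is a multiple of $\max\{\nu,\omega_\ell\}$. So $U_\ell$ has a final segment of weight $p_\ell\nu$, and $T\cap U_\ell$ dominates it. These segments have total weight at least $\eta$. Shorten them in steps of weight $\max\{\nu,\omega_\ell\}\le\eta$ until the total is below $2\eta$. The result is a set of type (b) dominated by $T$.

Next, we count the members. The sets of types (b) and (c) are determined by distinct non-negative integer vectors with at most $L$ entries and sum below $2\kappa$. So there are at most $\binom{L+2\kappa}{2\kappa}$ of them. This number is at least $L+2$, which bounds the number of sets of type (a). Hence
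\[
|\W|\le2\binom{L+2\kappa}{2\kappa}\le2\Big(\frac{eL}{\kappa}\Big)^{2\kappa}=2\Big(\frac{eG}{4}\Big)^{2\kappa}\le G^{8L/G}\le k .
\]

Lastly, condition \eqref{eq:cert} holds with $W=X$ for $j\in H$, and with $W=U_\ell$ for $j\in V_\ell\setminus U_\ell$. Every member satisfies $w(W\setminus\{u\})\ge\eta/2$. Lemmas~\ref{lem:limit} and~\ref{lem:round}(i) give $\lambda\eta/2\le1+w(S)\le7$, that is, $\lambda\le14G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upmany}]
Let $G\ge8$ be the least power of two with $G/\log G\ge16t$. As $t\ge2$, we have $G=O(t\log t)$. If $G\le4\log n$, take $L$ as in Proposition~\ref{prop:net}. Then
\[
G^{8L/G}\le2^{16\log n\log G/G}\le2^{(\log n)/t}=k,
\]
so $\gamma_k(n)\le14G$. If $G>4\log n$, then Theorem~\ref{thm:upfew} gives $\gamma_k(n)\le\gamma_{\lfloor\log n\rfloor}(n)=O(\log n)=O(G)$.
\end{proof}

\end{document}
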